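# When Covariance Shifts Help: Logarithmic Regret for Retraining under Performativity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Covariance shifts are known to make retraining converge to the wrong model. We ask whether they also make the right model costly to learn, and find that they can make it exponentially cheaper. For linear shifts with squared loss, $T$ deployments and $N$ samples per deployment, we give an exact criterion that separates regret $O(\log T/\log(N+1))$ from regret of order $\sqrt{T/N}$. For almost every shift with a square scale matrix, the criterion asks only whether some deployable model, however poor, induces a singular covariance. One procedure, built on regularized retraining, attains both rates. We prove matching lower bounds in both $T$ and $N$.

## 1 Introduction

People react to the models that make decisions about them. Perdomo et al. (2020) describe this reaction by a map $\mathcal D$ from models to data distributions, and score a model by its *Performative Risk*,
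$$\mathrm{PR}(\theta)=\mathbb E_{z\sim\mathcal D(\theta)}[\ell(z;\theta)].$$
We write $\theta_{\rm PO}$ for its minimizer. Retraining fits each model to the data induced by the previous one, and its fixed point $\theta_{\rm PS}$ need not equal $\theta_{\rm PO}$.

For the squared loss, Kabra and Patel (2024) trace this discrepancy to the covariance. Under the scalar shift
$$z_\theta=(\sigma_0+\sigma\theta)z_0+\mu_0+\mu\theta,\tag{1}$$
they show that retraining inflates the risk by the factor $1+\sigma^2/(1-\mu)^2$. A ridge penalty removes the gap, but its weight depends on all four unknown parameters. Learning these requires experiments with suboptimal models. If round $t$ deploys $\theta_t$ and returns $N$ independent samples from $\mathcal D(\theta_t)$, the total cost is the regret
$$\mathrm{Reg}(\mathcal D)=\mathbb E\sum_{t=1}^T\big(\mathrm{PR}(\theta_t)-\mathrm{PR}(\theta_{\rm PO})\big).$$
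The best guarantees we know for unknown linear shifts are of order $\sqrt T$, even when only the mean moves (Miller et al., 2021; Jagadeesan et al., 2022).

*Can the covariance shift that defeats retraining also lower the cost of repairing it?*

Example (1) suggests how it might. At $\theta_\circ=-\sigma_0/\sigma$ every individual produces the same value $z_\circ$. Each individual's response is therefore a line through $(\theta_\circ,z_\circ)$. Once this point is known, one observation at any other model reveals that individual's slope, and no more experiments are needed. We determine exactly when this mechanism works in $d$ dimensions and what it costs.

## 2 Singular Covariances Make Linear Shifts Rigid

Models lie in a closed Euclidean ball $\Theta\subset\mathbb R^d$, and $\ell(z;\theta)=\frac12\|\theta-z\|^2$. Matrix norms are operator norms, and $A^+$ is the pseudoinverse.

**Definition 2.1 (Linear shifts; Miller et al., 2021).** Let $m:\mathbb R^d\to\mathbb R^d$ and $S:\mathbb R^d\to\mathbb R^{d\times p}$ be affine. Let $z_0\in\mathbb R^p$ have mean zero and identity covariance. Then $\mathcal D(\theta)$ is the law of
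$$Z(\theta)=m(\theta)+S(\theta)z_0 .$$
We call the random affine map $Z$ an individual's *response* and write $J$ for its linear part. The shift is *square* if $p=d$ and *Gaussian* if $z_0$ is Gaussian. For $K\ge1$, it belongs to the class $\mathcal C_K$ if:

- (a) the coefficients of $m$ and $S$ lie in $[-K,K]$, and $\mathbb E\|z_0\|^4\le K$;
- (b) $\mathrm{PR}$ is $1/K$-strongly convex, and $\theta_{\rm PO}$ lies in $\Theta$ at distance at least $1/K$ from the boundary;
- (c) $S(\theta_{\rm PO})S(\theta_{\rm PO})^\top\succeq I/K$.

The learner knows $d,p,\Theta,K,T$, but not $m$, $S$ or the law of $z_0$. Positive constants $c,C$ depend only on $d,p,\Theta,K$ and may change from line to line.

Kabra and Patel's general definition takes $S(\theta)$ to have full rank everywhere. We drop this requirement, which (1) itself violates at $\theta_\circ$. By (c), the data at the optimum remain noisy in every direction.

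Let $X$ be the set of pairs $(u,\theta)$ with $\|u\|=1$ and $\theta\in\Theta$. The variance of $u^\top Z(\theta)$ is $v(u,\theta)=\|S(\theta)^\top u\|^2$.

**Definition 2.2 (Slack and rigidity).** For a bounded $w:X\to[0,\infty)$ and $\vartheta\in\Theta$, let
$$\rho[w](\vartheta)=\max\Big\{\|G\|:\ G\in\mathbb R^{d\times d},\ \big(u^\top G(\theta-\vartheta)\big)^2\le w(u,\theta)\text{ on }X\Big\}.$$
Write $\rho_\delta(\vartheta)=\rho[v+\delta](\vartheta)$ and $\rho_\delta=\rho_\delta(\theta_{\rm PO})$. The *slack* of the shift is $\rho_0$. The shift is *rigid* if $\rho_0=0$.

The slack measures how far responses can be tilted about $\theta_{\rm PO}$ while the change stays below the noise at every deployable model. Example (1), with $\sigma\neq0$, is rigid exactly when $\theta_\circ\in\Theta$.

**Theorem 2.3 (Rigid shifts).** *Let $\mathcal D\in\mathcal C_K$.*

1. *If $S(\theta)$ has rank $d$ throughout $\Theta$, then $\mathcal D$ is not rigid.*
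2. *Suppose $\mathcal D$ is square, the polynomial $\det S$ has degree $d$ and no repeated factor, and each of its irreducible real factors takes both signs on $\Theta$. Then $\mathcal D$ is rigid, and $\rho_\delta\asymp\sqrt\delta$ with constants depending on $\mathcal D$.*
3. *For Lebesgue-almost every square $S$, the polynomial $\det S$ has a zero in $\mathbb R^d$. Moreover, the hypothesis on $S$ in part 1 or in part 2 holds throughout a neighborhood of $S$.*

Thus almost every square shift is rigid once $\Theta$ is large enough. The noise need not disappear at any model. Losing a single direction is enough.

## 3 Few Deployments Reveal Each Individual's Response

In (1), a single point converted observations into slopes. In higher dimension a weighted least-squares fit does the same job, and its error is governed by the slack.

**Theorem 3.1 (Slopes from one observation).** *Let $\mathcal D\in\mathcal C_K$ and $\delta,\beta\in(0,1]$. There is a pilot experiment of at most*
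$$C\Big(1+\frac{\log(1/(\delta\beta))}{\log(N+1)}\Big)$$
*rounds that returns a positive continuous function $w$ on $X$ and a rule $\hat J(z,\vartheta)$ with the following properties. With probability at least $1-\beta$,*
$$v+\delta\le w\le2(v+\delta)\quad\text{on }X.\tag{2}$$
*Conditionally on any such $w$, a fresh individual satisfies*
$$\|\hat J(Z(\vartheta),\vartheta)-J\|\le Y\rho_\delta(\vartheta)\quad\text{for all }\vartheta\in\Theta,$$
*where $Y$ is a random variable with $\mathbb EY^4\le C$.*

No individual is observed twice, and the pilot does not use the loss. Under Theorem 2.3(2), slopes at the optimum can be recovered with an error that is exponentially small in the length of the pilot.

## 4 Regularized Retraining Attains Logarithmic Regret

We add a linear term to the proximal form of Kabra and Patel's Regularized Repeated Empirical Risk Minimization. Given samples $z_1,\dots,z_N$ from $\mathcal D(\theta_t)$, set
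$$\begin{aligned}
b_t&=\frac1N\sum_i\hat J(z_i,\theta_t)^\top(z_i-\theta_t),\\
\theta_{t+1}&=\arg\min_{\theta\in B}\ \frac1N\sum_i\ell(z_i;\theta)+\langle b_t,\theta\rangle+\frac{\lambda_t}2\|\theta-\theta_t\|^2 .
\end{aligned}\tag{3}$$
Here $\lambda_t$ grows linearly in $t$. The full procedure has three steps, specified in Appendix C.

1. Find a small ball $B$ that is likely to contain $\theta_{\rm PO}$.
2. Run the pilot with $\beta=1/T$, and compute $\hat\rho=\sup_{\vartheta\in B}\rho[w](\vartheta)$.
3. If $T\hat\rho^2\le\sqrt{T/N}$, retrain by (3) until the end. Otherwise, estimate $\mathrm{PR}$ for $O(1+\sqrt{T/N})$ rounds and commit to the estimated minimizer.

Write $\Lambda=1+\log T/\log(N+1)$.

**Theorem 4.1 (Linear shifts, learned regularization).** *For all $\mathcal D\in\mathcal C_K$, $T,N\ge1$ and $\delta\in(0,1]$, this procedure has*
$$\mathrm{Reg}(\mathcal D)\le C\Big(1+\frac{\log(T/\delta)}{\log(N+1)}+\min\big\{T\rho_\delta^2,\sqrt{T/N}\big\}\Big).\tag{4}$$
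*There is an integer $a=a(d,p,\Theta)$ such that the choice $\delta=T^{-a}$ gives both of the following:*

1. *$\mathrm{Reg}(\mathcal D)\le C(1+\sqrt{T/N})$ for every $\mathcal D\in\mathcal C_K$;*
2. *$\mathrm{Reg}(\mathcal D)\le C\Lambda+C_{\mathcal D}/T$ for every rigid $\mathcal D\in\mathcal C_K$, where $C_{\mathcal D}$ is independent of $T$ and $N$.*

The learner is not told whether the shift is rigid or where the covariance degenerates. The geometry of a rigid shift affects only the vanishing term $C_{\mathcal D}/T$.

## 5 Neither Rate Can Be Improved

For a Gaussian $\mathcal D\in\mathcal C_K$, let $U_\varepsilon$ be the set of Gaussian shifts whose coefficients are each within $\varepsilon$ of those of $\mathcal D$. We take $\varepsilon\le c$, so that $U_\varepsilon\subset\mathcal C_{2K}$.

**Theorem 5.1 (The cost of slack).** *Every learner satisfies*
$$\big(1+\mathrm{Reg}(\mathcal D)\big)\,\sup_{U_\varepsilon}\mathrm{Reg}\ \ge\ c\,\varepsilon^2\rho_0^2\,T/N .$$

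So a learner with worst-case regret $O(\sqrt{T/N})$ pays $\Omega(\sqrt{T/N})$ on *every* non-rigid Gaussian shift. Together with Theorem 4.1, this makes rigidity an exact criterion. Mean shifts, on which exact retraining succeeds, fall on the expensive side, because the learner must rule out a small covariance shift.

A learner who observed whole responses would pay only $O(1+(\log T)/N)$. The next result shows that the much weaker gain from $N$ in Theorem 4.1 is unavoidable.

**Theorem 5.2 (The cost of the pilot).** *If $\mathcal D$ is square and $T\ge C\varepsilon^{-4}N$, every learner satisfies $\sup_{U_\varepsilon}\mathrm{Reg}\ge c\Lambda-C$.*

**Corollary 5.3 (Dichotomy).** *For almost every square Gaussian $\mathcal D\in\mathcal C_K$ and every sufficiently small $\varepsilon>0$,*
$$\inf_{\rm learners}\ \sup_{U_\varepsilon}\mathrm{Reg}\ \asymp\ \begin{cases}\dfrac{\log T}{\log(N+1)}&\text{if }\det S\text{ has a zero in }\Theta,\\[3mm] \sqrt{T/N}&\text{otherwise,}\end{cases}$$
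*for all $N\ge1$ and $T\ge(N+1)^{C'}$. Here $C'$ and the implied constants may depend on $\mathcal D$ and $\varepsilon$.*

The benefit survives when the singularity is only approximate. Take a Gaussian shift as in Theorem 2.3(2) and add independent noise $\mathcal N(0,\tau^2I)$ with $\tau\le1$. This replaces $S$ by $[S,\tau I]$ and $v$ by $v+\tau^2$, and leaves $\theta_{\rm PO}$ unchanged. With $\delta=1/T$, (4) gives regret $O(\Lambda+\tau^2T)$. Theorem 5.1 gives local minimax regret $\Omega(\tau\sqrt{T/N})-1$. For fixed $N$, the logarithmic regime therefore lasts until $T\approx\tau^{-2}$ and, up to logarithmic factors, no longer.

## 6 Related Work

**Performative Prediction.** Miller et al. (2021) give a two-stage method for location families whose guarantee translates to $O(\sqrt T)$ regret. Jagadeesan et al. (2022) obtain $\tilde O(\sqrt T)$ for these families without convexity. Our regret and sampling protocol are theirs. Correcting the gradient with an estimated shift goes back to Izzo et al. (2021), and (3) uses a reparameterized gradient as in Cyffers et al. (2024). The growing proximal weight comes from Kabra and Patel (2024), who also ask for regularizers that need no knowledge of the shift. Cyffers et al. (2026) study optimal ridge penalties in high dimension. We know of no earlier use of singular covariances to reduce performative regret.

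**Pricing and Control.** The closest analogue of our dichotomy is due to Keskin and Zeevi (2014). Pricing with linear demand has regret of order $\sqrt T$, which falls to $\log T$ if the expected demand at one price is given exactly. Cassel et al. (2020) prove related results for partly known linear systems. In our setting the side information is not given, and must be extracted from the noise. The proof of Theorem 5.1 follows the uninformative-price argument of Broder and Rusmevichientong (2012).

**Heteroscedastic Learning.** Chaudhuri et al. (2017) and Baby et al. (2023) exploit nearly noiseless points in regression, the latter by iterated reweighting. Weltz et al. (2023) learn quadratic variance functions by experimental design. Our variance estimator is a tool in this tradition. It combines the barycentric spanners of Awerbuch and Kleinberg (2004) with a random-walk argument from noisy search (Feige et al., 1994). Lumbreras and Tomamichel (2024) obtain $O(\log^3T)$ bandit regret when the noise vanishes *at the optimal action*. Condition (c) excludes that situation, so here each nearly noiseless observation costs constant regret.

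## 7 Conclusion

A covariance shift moves the fixed point of retraining, but it can also expose what is needed to move it back. Rigidity describes exactly when it does. Several questions remain:

- Our constants depend on the dimension, and we make no claim about computation. What is the right dependence on $d$, and can the pilot be run efficiently?
- For small positive slack, the bounds $\rho_0\sqrt{T/N}$ and $\min\{T\rho_0^2,\sqrt{T/N}\}$ differ in their dependence on $\rho_0$. What is the sharp dependence?
- What replaces rigidity when the covariance is singular at the optimum itself?

## A Proof of Theorem 2.3

Here and below we use three standard facts (Bochnak et al., 1998, Chapter 2). Sets defined by first-order formulas over the reals are semialgebraic. A semialgebraic set with empty interior has null closure. A semialgebraic function is continuous outside a closed null set.

**Part 1.** By compactness $\min_Xv>0$, so every sufficiently small $G$ is feasible in Definition 2.2.

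**Part 2.** Let $P$ be irreducible and take both signs on $\Theta$. We recall why $P$ divides any polynomial $Q$ that vanishes on $\{P=0\}\cap\Theta$. Choose coordinates in which two interior points with opposite signs differ only in the last coordinate. Every nearby parallel segment contains a zero of $P$. If $P\nmid Q$, Gauss's lemma gives polynomials $A_1,A_2$ such that $A_1P+A_2Q$ is nonzero and independent of the last coordinate. This polynomial vanishes on an open set, a contradiction.

Let $X_0=\{(u,\theta)\in X:S(\theta)^\top u=0\}$. Suppose $g(\theta)=G(\theta-\theta_{\rm PO})$ satisfies $u^\top g(\theta)=0$ on $X_0$. Where $\det S=0$, the rows of the adjugate $\operatorname{adj}S$ lie in the left kernel of $S$. Hence $(\operatorname{adj}S)g$ vanishes on $\{\det S=0\}\cap\Theta$. Its entries are divisible by each irreducible factor of $\det S$, and so by $\det S$.

These entries have degree at most $d$, so $(\operatorname{adj}S)g=(\det S)b$ for a constant vector $b$. Multiplying by $S$ gives $g=Sb$. Evaluating at $\theta_{\rm PO}$ and using (c) gives $b=0$, so $G=0$.

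Therefore $G\mapsto\max_{X_0}|u^\top G(\theta-\theta_{\rm PO})|$ is a norm. It is at most $\sqrt\delta$ for feasible $G$, which gives $\rho_\delta=O(\sqrt\delta)$. Conversely, every $G$ with $\|G\|\le\sqrt\delta/\operatorname{diam}\Theta$ is feasible.

**Part 3.** We remove three closed null sets.

First, remove those $S$ whose first row, as an affine map $\mathbb R^d\to\mathbb R^d$, is not invertible. For the remaining $S$ this row vanishes somewhere, so $\det S$ has a real zero. If $d=1$, the determinant also has degree one.

Second, for $d\ge2$, remove those $S$ for which the degree-$d$ form $\det(y_0S(y/y_0))$ is zero or reducible over $\mathbb C$. This condition is Zariski closed, since the reducible forms are a finite union of images of products of projective spaces. It does not always hold. Indeed, put $y_1$ on the diagonal, $1$ on the superdiagonal and $y_2$ in the bottom-left corner. The form is then $y_1^d\pm y_2y_0^{d-1}$, which is irreducible. For the remaining $S$, the polynomial $\det S$ is irreducible of degree $d$.

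Third, remove those $S$ with $\min_\Theta\det S=0$ or $\max_\Theta\det S=0$. These two sets are closed and semialgebraic. They have empty interior, because a small change in the constant term of $S$ can give a singular $S(\theta)$ a determinant of either sign.

For the remaining $S$, the determinant either has no zero in $\Theta$ or takes both signs there. Both conditions are open. ∎

## B Proof of Theorem 3.1

**Lemma B.1 (Weighted barycentric spanner).** *Let $\mathcal F$ be a $D$-dimensional space of continuous functions on a compact set, and let $w>0$ be continuous. There are nodes $x_1,\dots,x_D$ and a basis $L_1,\dots,L_D$ of $\mathcal F$ with $L_i(x_j)=\mathbf 1\{i=j\}$ and $|L_i(x)|\le w(x)/w(x_i)$.*

*Proof.* For any basis $(\phi_i)$, choose the nodes to maximize $|\det[\phi_i(x_j)/w(x_j)]|$. The maximum is positive. By Cramer's rule, $L_i(x)w(x_i)/w(x)$ is the factor by which this determinant changes when $x$ replaces $x_i$. ∎

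**Learning the variance.** The function $f=v+\delta$ lies in the known space $\mathcal F$ of polynomial functions on $X$ of degree at most two in each of $u$ and $\theta$. Let $D=\dim\mathcal F$, and set
$$q=\min\{2^{-40},(D+1)^{-1},N^{-1/3}\},\qquad n=\lceil64KD^3/q^3\rceil .$$
Then $n\le CN$ and $\log(1/q)\ge c\log(N+1)$.

Start from $w\equiv1$. One *stage* takes the nodes $x_i=(u_i,\theta_i)$ of Lemma B.1, draws $n$ pairs $(z_j,z_j')$ at each $\theta_i$, and computes
$$y_i=\delta+\frac1{2n}\sum_{j=1}^n\big(u_i^\top(z_j-z_j')\big)^2,\qquad \hat f=\sum_iy_iL_i,\qquad A=\max_i\frac{y_i}{w(x_i)} .$$
It outputs the next weight $w'=|\hat f|+qAw$. A stage takes at most $C$ rounds.

We have $\mathbb Ey_i=f(x_i)$ and $\operatorname{Var}y_i\le4Kf(x_i)^2/n$. Call the stage *accurate* if $|y_i/f(x_i)-1|\le q/(4D)$ for all $i$. By Chebyshev's inequality, it is inaccurate with probability at most $q$, given the past.

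Let $\operatorname{osc}(w)=\max(w/f)/\min(w/f)$. In every stage $qAw\le w'\le(D+q)Aw$, so
$$\operatorname{osc}(w')\le q^{-2}\operatorname{osc}(w).$$
In an accurate stage $f(x_i)\le2y_i$, so Lemma B.1 gives $|\hat f-f|\le qAw/2$. Also $A\le2\max(f/w)$, so $Aw\le2\operatorname{osc}(w)f$. Together these give
$$f\le w'\le\big(1+3q\operatorname{osc}(w)\big)f,\qquad \operatorname{osc}(w')\le\max\{2,\sqrt q\operatorname{osc}(w)\}.$$

Define the *level* of $w$ as the least integer $j\ge0$ with $\operatorname{osc}(w)\le2q^{-j/2}$. The bounds above show that:

- an inaccurate stage raises the level by at most four;
- an accurate stage lowers a positive level by at least one;
- an accurate stage at level zero stays there and outputs $f\le w'\le2f$.

The initial level is at most $j_0=\lceil2\log(C/\delta)/\log(1/q)\rceil$. If $M$ stages are inaccurate, then at most $j_0+4M$ accurate stages start at a positive level. So all but $j_0+5M$ outputs lie between $f$ and $2f$.

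Run $k$ stages, where $k$ is the least odd integer with $k\ge\max\{4j_0,\,40\log(1/\beta)/\log(1/q)\}$. A union bound over subsets of stages gives
$$\Pr(M\ge k/20)\le2^kq^{k/20}\le q^{k/40}\le\beta .$$
Outside this event, more than half of the outputs lie between $f$ and $2f$. Their pointwise median, which we return as $w$, then satisfies (2).

**Reconstructing slopes.** Identify an affine map $g:\mathbb R^d\to\mathbb R^d$ with the function $u^\top g(\theta)$ on $X$. Apply Lemma B.1 to this space, of dimension $D'=d(d+1)$, with weight $\sqrt w$. For the resulting nodes $(u_i,\theta_i)$, define a Euclidean norm by
$$\|g\|_w^2=\sum_i\frac{(u_i^\top g(\theta_i))^2}{w(u_i,\theta_i)} .$$
The lemma and Cauchy–Schwarz give
$$(u^\top g(\theta))^2\le D'\|g\|_w^2\,w(u,\theta)\quad\text{on }X.\tag{5}$$

Draw one new sample $z^{(i)}$ at each $\theta_i$. Let $\bar g$ be the affine map with $u_i^\top\bar g(\theta_i)=u_i^\top z^{(i)}$ for all $i$. Define $\hat J(z,\vartheta)$ as the linear part of
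$$\hat Z=\arg\min\{\|g-\bar g\|_w:\ g\text{ affine},\ g(\vartheta)=z\}.$$

If $z=Z(\vartheta)$, then $Z$ lies in the affine subspace onto which $\bar g$ is projected. Hence $\|\hat Z-Z\|_w\le\|\bar g-Z\|_w$. Moreover, $(\hat Z-Z)(\theta)=(\hat J-J)(\theta-\vartheta)$. By (2), (5) and Definition 2.2,
$$\|\hat J-J\|\le Y\rho_\delta(\vartheta),\qquad Y=\sqrt{2D'}\,\|\bar g-Z\|_w .$$
Finally, $\mathbb E\big(u_i^\top(z^{(i)}-Z(\theta_i))\big)^4\le16Kv(u_i,\theta_i)^2$ and $v\le w$. Hence $\mathbb EY^4\le C$. ∎

## C Proof of Theorem 4.1

**Lemma C.1.** *There is a constant $r\in(0,1/K]$ such that, whenever $\|\vartheta-\theta_{\rm PO}\|\le r$ and $\delta\le1$, we have $S(\vartheta)S(\vartheta)^\top\succeq I/(4K)$ and $\rho_\delta(\vartheta)\le4\rho_\delta$.*

*Proof.* The first claim follows from (a) and (c). For the second, let $G$ attain $\rho_\delta(\vartheta)$, and note that $\|G\|\le C$. Put $b=S(\theta_{\rm PO})^+G(\theta_{\rm PO}-\vartheta)$, so that $\|b\|\le\sqrt K\,r\|G\|$.

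The map $g(\theta)=G(\theta-\vartheta)-S(\theta)b$ vanishes at $\theta_{\rm PO}$ and satisfies $|u^\top g(\theta)|\le(1+\|b\|)\sqrt{v+\delta}$. Its linear part $G'$ therefore has $\|G'\|\le(1+\|b\|)\rho_\delta$. Also $\|G'-G\|\le C\|b\|$. For small $r$ we get $\|b\|\le1$ and $\|G\|\le2\|G'\|\le4\rho_\delta$. ∎

**Lemma C.2 (A Łojasiewicz inequality).** *There is an integer $a=a(d,p,\Theta)\geq 1$ such that, for every $S$ and $\vartheta\in\Theta$,*
$$\Gamma(S,\vartheta)=\sup_{0<\delta\le1}\delta^{-1/a}\big(\rho_\delta(\vartheta)-\rho_0(\vartheta)\big)<\infty .$$

*Proof.* Put $y(\delta)=\rho_\delta(\vartheta)-\rho_0(\vartheta)$. The set of tuples $(S,\vartheta,\delta,y(\delta))$ is semialgebraic, so it is described by the signs of finitely many polynomials. Let $a\ge1$ bound the sum of their degrees.

Fix $(S,\vartheta)$, and let $P(\delta,y)$ be the product of the specializations that are not identically zero. A graph has empty interior, so $P(\delta,y(\delta))=0$ for $\delta>0$. After dividing by a power of $\delta$, we may assume that $P(0,\cdot)\not\equiv0$.

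The feasible sets in Definition 2.2 are compact and decrease to the one for $\delta=0$. Hence $y(\delta)\to0$ as $\delta\downarrow0$. With constants depending on $P$, for small $\delta$,
$$y(\delta)^a\lesssim|P(0,y(\delta))|=|P(0,y(\delta))-P(\delta,y(\delta))|\lesssim\delta .$$
Since $y$ is bounded on $(0,1]$, the claim follows. ∎

We now analyze the procedure, stopping it whenever the horizon is reached. Every round costs at most $C$, so events of probability $O(1/T)$ contribute $O(1)$ to the regret.

**Localization.** The function $\mathrm{PR}$ is quadratic. Fix interpolation nodes for quadratics on $\Theta$. Given estimates of $\mathrm{PR}$ at these nodes with errors $\epsilon_i$, let $\hat\theta$ minimize the interpolant over $\Theta$. The interpolation error is $C\max_i|\epsilon_i|$-Lipschitz, so
$$\tfrac1{2K}\|\hat\theta-\theta_{\rm PO}\|^2\le\mathrm{PR}(\hat\theta)-\mathrm{PR}(\theta_{\rm PO})\le C\max_i|\epsilon_i|\,\|\hat\theta-\theta_{\rm PO}\| .\tag{6}$$

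The loss has variance at most $C$. An average over $C$ rounds therefore has error at most $cr$, except with probability $1/(16N)$. The median of $k$ such averages fails with probability at most $2^k(16N)^{-k/2}=(4N)^{-k/2}$. Thus $C\Lambda$ rounds give $\|\hat\theta-\theta_{\rm PO}\|\le r/2$ with probability at least $1-1/T$. Let $B=\{\theta\in\Theta:\|\theta-\hat\theta\|\le r/2\}$.

From now on, condition on $B$ and $w$, and assume that localization succeeded and (2) holds. Lemma C.1 gives
$$\rho_\delta\le\hat\rho\le4\sqrt2\,\rho_\delta .\tag{7}$$

**Committing.** In this branch, average the loss over $n=\lceil\sqrt{T/N}\rceil$ new rounds at each node. By (6), the cost is at most $Cn+CT/(nN)\le C(1+\sqrt{T/N})$.

**Retraining.** Count rounds from the start of this branch, beginning at any $\theta_1\in B$. Let $L\ge1$ bound $\|\nabla^2\mathrm{PR}\|$ over $\mathcal C_K$. Put $s=t+2KL$, $\eta=2K/s$ and $\lambda_t=1/\eta-1$. Then (3) makes $\theta_{t+1}$ the projection onto $B$ of
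$$\theta_t-\frac\eta N\sum_i\big(\hat J(z_i,\theta_t)-I\big)^\top(z_i-\theta_t)=\theta_t-\eta\big(\nabla\mathrm{PR}(\theta_t)+\xi_t+e_t\big).$$
Here $e_t=\frac1N\sum_i(\hat J(z_i,\theta_t)-J_i)^\top(z_i-\theta_t)$, where $J_i$ is the true slope of individual $i$.

Since $\nabla\mathrm{PR}(\theta)=\mathbb E(J-I)^\top(Z(\theta)-\theta)$, the term $\xi_t$ has mean zero given the past, and $\mathbb E\|\xi_t\|^2\le C/N$. Also $\sup_\Theta\|Z(\theta)-\theta\|\le C(1+\|z_0\|)$. Theorem 3.1, Lemma C.1 and Cauchy–Schwarz then give $\mathbb E\|e_t\|^2\le C\rho_\delta^2$.

Let $\Delta_t=\mathbb E\|\theta_t-\theta_{\rm PO}\|^2$. Projection onto $B$ does not increase the distance to $\theta_{\rm PO}$, and $\|I-\eta\nabla^2\mathrm{PR}\|\le1-2/s$. Young's inequality yields
$$\begin{aligned}\Delta_{t+1}&\le\Big(1+\frac2s\Big)\Big[\Big(1-\frac2s\Big)^2\Delta_t+\frac{C\eta^2}N\Big]+\Big(1+\frac s2\Big)C\eta^2\rho_\delta^2\\&\le\Big(1-\frac2s\Big)\Delta_t+\frac C{Ns^2}+\frac{C\rho_\delta^2}s .\end{aligned}$$
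Multiply by $s(s-1)$ and telescope to get $\Delta_t\le C(t^{-2}+(Nt)^{-1}+\rho_\delta^2)$. Since $N\ge\log(N+1)$, this branch costs at most $C(\Lambda+T\rho_\delta^2)$.

**Combining the branches.** By (7), the test selects the smaller of $T\rho_\delta^2$ and $\sqrt{T/N}$ up to a factor of $32$. Adding the cost of the pilot proves (4).

Now take $\delta=T^{-a}$. Part 1 follows from $\Lambda\le C(1+\sqrt{T/N})$. For a rigid shift, Lemma C.2 gives $\rho_\delta\le\Gamma(S,\theta_{\rm PO})/T$. This proves part 2 with $C_{\mathcal D}=C\,\Gamma(S,\theta_{\rm PO})^2$. ∎

## D Proof of Theorem 5.1

The formula for the Gaussian divergence gives, for $\|E\|\le1/2$,
$$\mathrm{KL}\big(\mathcal N(0,I)\,\big\|\,\mathcal N(0,(I+E)(I+E)^\top)\big)\le C\|E\|^2 .\tag{8}$$

Let $G$ attain $\rho_0$, and put $g(\theta)=G(\theta-\theta_{\rm PO})$. For $\theta\in\Theta$ we have $|u^\top g(\theta)|\le\|S(\theta)^\top u\|$ for all $u$. Hence $g(\theta)=S(\theta)b(\theta)$, where $b=S^+g$ has norm at most one. Using Lemma C.1 near $\theta_{\rm PO}$, we also get $\|b(\theta)\|\le C\|\theta-\theta_{\rm PO}\|$ on all of $\Theta$.

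By (c), there is a unit vector $e$ with $\|G^\top S(\theta_{\rm PO})e\|\ge\rho_0/\sqrt K$. Let $\mathcal D_h\in U_\varepsilon$ have mean $m$ and scale
$$S_h=S+hge^\top=S(I+hbe^\top),\qquad h=\frac{c\,\varepsilon}{\sqrt{N(1+\mathrm{Reg}(\mathcal D))}} .$$
By (8), data processing and the chain rule, the divergence between the transcripts under $\mathcal D$ and $\mathcal D_h$ is at most
$$CNh^2\,\mathbb E_{\mathcal D}\sum_t\|\theta_t-\theta_{\rm PO}\|^2\le CNh^2\,\mathrm{Reg}(\mathcal D)\le\tfrac12 .$$
By Pinsker's inequality, their total variation distance is at most $1/2$.

The risk under $\mathcal D_h$ is $\frac12\|\theta-m(\theta)\|^2+\frac12\|S_h(\theta)\|_F^2$. Its gradient at $\theta_{\rm PO}$ is $hG^\top S(\theta_{\rm PO})e$, so the two optima are at distance $\Delta\ge ch\rho_0$.

Under at least one of the two shifts, the average of $\theta_1,\dots,\theta_T$ is therefore at distance at least $\Delta/2$ from that shift's optimum with probability at least $1/4$. By strong convexity, the regret under that shift is at least $cT\Delta^2\ge cTh^2\rho_0^2$. Substituting $h$ proves the theorem. ∎

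## E Proof of Theorem 5.2

A single round can carry unbounded information, so we argue one scale at a time. We show that the learner must gather information at each of about $\Lambda$ scales, and that one round serves only boundedly many of them.

**The prior.** For $h=(H_1,\dots,H_d)\in\mathbb R^{d^3}$, let $\mathcal D_h$ have mean $m$ and scale
$$S_h(\theta)=S(\theta)+\sum_i(\theta-\theta_{\rm PO})_iH_i .$$
Write $\mathrm{PR}_h$ for its risk and $\theta^h$ for its optimum. Put $\alpha_j=(NT)^{-1/4}(N+1)^{-j}$, and draw $h$ uniformly from $[0,\alpha_0]^{d^3}$. The assumption on $T$ gives $\alpha_0\le c\varepsilon$ and $N\alpha_0^2\le1$. In particular $\mathcal D_h\in U_\varepsilon$. By strong convexity, it suffices to bound
$$\mathcal R=\mathbb E\sum_t\|\theta_t-\theta^h\|^2$$
from below.

Define $s_h(\theta)=\sigma_{\min}(S_h(\theta))/\|\theta-\theta_{\rm PO}\|$, with $s_h(\theta_{\rm PO})=\infty$. This quantity is $1$-Lipschitz in $h$ for the Euclidean norm. By (8), if $\|h-h'\|\le s_{h'}(\theta)/2$, then
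$$\mathrm{KL}\big(\mathcal D_{h'}(\theta)\,\|\,\mathcal D_h(\theta)\big)\le C\|h-h'\|^2/s_{h'}(\theta)^2 .\tag{9}$$

**Anti-concentration.** There is a constant $\kappa\in(0,1]$ such that, for each fixed $\theta$ and $h$ uniform on a subcube of side $\alpha$,
$$\Pr\big(s_h(\theta)<\kappa\alpha\big)\le\tfrac14,\qquad\Pr\big(\|\theta^h-\theta\|<\kappa\alpha\big)\le\tfrac14 .\tag{10}$$

For the first bound, assume $\theta\ne\theta_{\rm PO}$. Let $i$ index a coordinate of $\theta-\theta_{\rm PO}$ of largest magnitude, and condition on all blocks other than $H_i$. Then $s_h(\theta)\ge d^{-1/2}\sigma_{\min}(A+H_i)$ for a fixed matrix $A$. The least singular value is at least $d^{-1/2}$ times the least distance from a column to the span of the others. Given the other columns, the component of a column along a unit normal to their span has density at most $\sqrt d/\alpha$. A union bound gives probability at most $C\kappa$.

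For the second bound, note that
$$\theta^h-\theta_{\rm PO}=-(\nabla^2\mathrm{PR}_h)^{-1}\big(\langle S(\theta_{\rm PO}),H_i\rangle_F\big)_{i\le d}.$$
By (c), the derivative at $h=0$ has norm at least $c$. The first and second derivatives are bounded by $C$. As $\alpha_0$ is small, one partial derivative of one coordinate of $\theta^h$ has absolute value at least $c$ on the whole cube. Conditioning on the other coordinates of $h$ gives probability at most $C\kappa$. We also obtain $\|\theta^h-\theta_{\rm PO}\|\le C\alpha_0$.

**Each scale requires information.** Let
$$\psi_j(s)=\min\{1,N\alpha_j^2/s^2\}\,\mathbf 1\{s\ge\kappa\alpha_j\}.$$
We claim that, for every $j\ge0$,
$$\mathbb E\sum_t\psi_j(s_h(\theta_t))+\frac{\mathcal R}{T\alpha_j^2}\ge c .\tag{11}$$

Partition the cube into subcubes of side $\alpha=\alpha_j$. Condition on the one containing $h$, and let $h'$ be its center. For a small constant $\gamma\le1/(4d^3)$, let $t_*$ be the first $t\le T$ with
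$$\sum_{i\le t}N\alpha^2/s_{h'}(\theta_i)^2>\gamma .$$
Set $t_*=\infty$ if there is none. The *stopped transcript* contains the deployments through round $\min(t_*,T)$ and the samples from rounds before $t_*$.

For $t<t_*$ we have $s_{h'}(\theta_t)\ge\alpha/\sqrt\gamma\ge2\|h-h'\|$. Thus $s_h(\theta_t)\ge\alpha$, and (9) applies. By the chain rule, the stopped transcripts under $h'$ and $h$ have divergence at most $C\gamma$. Choose $\gamma$ so that their total variation distance is at most $1/4$.

Suppose first that the stopped transcript is generated under $h'$, independently of $h$. Condition on it. There are two cases.

- If $t_*=\infty$, apply (10) to the average deployment. With probability at least $3/4$, we have $\sum_t\|\theta_t-\theta^h\|^2\ge\kappa^2T\alpha^2$.
- If $t_*\le T$, then (10) gives $s_h(\theta_{t_*})\ge\kappa\alpha$ with probability at least $3/4$. On this event, the bound $s_h\le s_{h'}+d^{3/2}\alpha$ gives
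$$\sum_{t\le t_*}\psi_j(s_h(\theta_t))\ge c\sum_{t\le t_*}\min\{1,N\alpha^2/s_{h'}(\theta_t)^2\}\ge c\gamma .$$

Both conclusions are events determined by $h$ and the stopped transcript. Under the true joint law, one of them therefore holds with probability at least $1/2$. Taking expectations and averaging over subcubes proves (11).

**Each round serves few scales.** For any $s$, at most $1+\log(\sqrt N/\kappa)/\log(N+1)\le C$ indices satisfy $\kappa\alpha_j\le s\le\sqrt N\alpha_j$. The other nonzero values $\psi_j(s)$ decrease geometrically. Also $\sum_j\alpha_j^2\le2\alpha_0^2$. Hence
$$\sum_j\psi_j(s_h(\theta))\le C\min\Big\{1,\frac{N\alpha_0^2}{s_h(\theta)^2}\Big\}\le C\big(\|\theta-\theta^h\|^2+N\alpha_0^4\big).\tag{12}$$

To check the last inequality, take $r$ from Lemma C.1. If $\|\theta-\theta_{\rm PO}\|>r$, then $\|\theta-\theta^h\|\ge r/2$, which suffices. Otherwise $\sigma_{\min}(S_h(\theta))\ge c$, so $s_h(\theta)^{-2}\le C(\|\theta-\theta^h\|^2+\alpha_0^2)$. Now use $N\alpha_0^2\le1$.

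**Summing over scales.** At least $\log(T/N)/(4\log(N+1))$ indices $j\ge0$ have $T\alpha_j^2\ge1$. Over these indices, $\sum_j(T\alpha_j^2)^{-1}\le2$. Sum (11) over them, and use (12) with $TN\alpha_0^4=1$. This gives
$$c\,\frac{\log(T/N)}{\log(N+1)}\le C(\mathcal R+1),$$
and so $\mathcal R\ge c\Lambda-C$. ∎

## F Proof of Corollary 5.3

Discard the null set of Theorem 2.3(3). The quantity $\Gamma(S,\theta_{\rm PO})$ is a semialgebraic function of the coefficients of $m$ and $S$. After discarding another null set, it is bounded on $U_\varepsilon$ for small $\varepsilon$. Run the procedure of Theorem 4.1 for the class $\mathcal C_{2K}$.

If $\det S$ has a zero in $\Theta$, then every shift in $U_\varepsilon$ is rigid for small $\varepsilon$. Theorem 4.1(2) bounds the regret uniformly by $O(\Lambda)$, and Theorem 5.2 matches this bound.

Otherwise $\rho_0>0$. Theorem 5.1 gives $1+\sup_{U_\varepsilon}\mathrm{Reg}\ge c\varepsilon\rho_0\sqrt{T/N}$, which matches Theorem 4.1(1).

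In both cases, the condition $T\ge(N+1)^{C'}$ absorbs the additive constants. ∎
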